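\documentclass[10pt]{article}
\usepackage[letterpaper,textheight=8.7in,textwidth=6.4in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\vol}{\textsc{V-ol}}
\newcommand{\Regret}{\textnormal{Regret}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Trans}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of the Regret Bound\\ for Online Learning in Unknown Markov Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

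\begin{document}
\maketitle

\begin{abstract}
We revisit online learning in episodic Markov games in which the opponent's actions are hidden. Tian, Wang, Yu and Sra showed that their algorithm \vol{} has regret $\tO(K^{2/3})$ against the minimax value after $K$ episodes, however many actions the opponent has. We give a short, self-contained proof of their bound, with the same dependence on all parameters. Earlier proofs obtain optimism from a high-probability regret bound for adversarial bandits. Ours needs no such bound. Optimism follows from a one-step estimate for one convex potential, and the rest of the proof is a telescoping sum. The line of the published pseudocode that defines the loss estimate needs rescaling, and we show that the bound is false if that line is read verbatim.
\end{abstract}

\section{Introduction}

In an \emph{unknown} Markov game (MG), a player sees the states and its own returns, but never the actions of its opponent. \citet{tian2021} proved that such a player can still earn the minimax value of the game up to a sublinear regret. Their main result (their Theorem~2) bounds the regret of the algorithm \vol{} by
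\begin{equation}\label{eq:target}
\cO\bigl(\sqrt{GH^5SAK\iota}+KH/G+H^2S\bigr)
\end{equation}
for every value $G\ge1$ of a tuning parameter. Here $H$ is the horizon, $S$ and $A$ count the states and the player's actions per step, and $\iota$ is a logarithmic factor.

The hard step is \emph{optimism}: the player's value estimates must stay above the minimax values. The existing proofs write each estimate as an average over past visits, and then call on a high-probability regret bound for an adversarial bandit. For \vol{} the average is weighted and the step sizes vary, so this bandit bound has a substantial proof of its own. Yet optimism only compares the current estimate with one fixed number. This suggests a question:
\begin{center}
\textbf{Q.}~~~\emph{Can optimism be proved one step at a time, without a bandit regret bound?}
\end{center}

\textbf{Contributions.} We show that it can, and obtain a complete proof of \eqref{eq:target} from three short lemmas (Section~\ref{sec:proof}).
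\begin{itemize}
\item At each state we add the scaled shortfall of the value estimate to the cross-entropy between the minimax policy and the current policy. The exponential of this sum is almost a supermartingale. One use of Markov's inequality then gives optimism at all states and times.
\item A deterministic telescoping sum bounds the value estimates by the returns actually collected. The only concentration result we quote is the Azuma--Hoeffding inequality, applied once to the total return.
\item The proof covers every $G\ge1$ and adaptive opponents, with explicit constants.
\end{itemize}
We analyze \vol{} itself, with its loss estimate rescaled. Section~\ref{sec:alg} describes this correction. Appendix~\ref{app:verbatim}, which the proof does not use, shows that a correction is unavoidable.

\subsection{Related work}

\textbf{V-learning.}
The algorithm originates with \citet{bai2020}, and its learning rate with \citet{jin2018}. The proof of \citet{tian2021} rests on the weighted bandit bound of \citet[Lemma~17]{bai2020}, which rests on their Lemmas~18--21. \citet{jin2021} present V-learning as a general reduction to bounds of this kind.

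\textbf{Unknown MGs.}
\citet{liu2026a} obtain the $K^{2/3}$ rate, for a stronger benchmark and with improvements against nearly stationary opponents, from the epoch-based V-learning of \citet{mao2022}. Epochs remove the weights, and this is the simplest earlier route we know. It still takes a high-probability bandit bound as an input. \citet{liu2026b} reach a $\sqrt K$ rate with a different, computationally inefficient algorithm. Their bound is linear in the number of states, so it does not imply \eqref{eq:target}.

\textbf{Potential arguments.}
\citet{freund1999} observed that multiplicative weights approaches a minimax strategy in relative entropy whenever it does worse than the value of a matrix game. Our potential builds on this observation. The loss estimator is the implicit exploration estimator of \citet{kocak2014}, and the elementary inequalities in Lemma~\ref{lem:step} come from its analysis by \citet{neu2015}. Handling a shrinking dual vector by convexity is familiar from stabilized mirror descent \citep{fang2020}. \citet{cai2023} and \citet{chen2023} use one-step drift inequalities to prove convergence in self-play. Lemma~\ref{lem:sum} is a telescoped form of the regrouping argument of \citet{jin2018}, and \citet{liu2026a} use a related summation by parts over epochs. To our knowledge, the new step is to prove optimism by putting the value estimate and the policy into a single exponential potential.

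\section{Background and problem setup}

\subsection{Markov games: setup and notation}

\paragraph{Model.}
We follow the notation of \citet{tian2021}. Step $h\in[H]$ has a state set $\cS_h$ and action sets $\cA_h$ for our player and $\cB_h$ for the opponent. All are finite, with $|\cS_h|\le S$ and $|\cA_h|\le A$. Actions $(a,b)$ at state $s$ give our player the return $r_h(s,a,b)\in[0,1]$ and lead to a state $s'\sim\Trans_h(\cdot|s,a,b)$. We write $\Trans_hV(s,a,b)$ for the mean of $V(s')$.

\paragraph{Value functions and optimality.}
For Markov policies $\mu$ and $\nu$ of the two players, $V_h^{\mu,\nu}(s)$ is the expected total return from state $s$ at step $h$. The minimax value is $V_h^*(s)=\max_\mu\min_\nu V_h^{\mu,\nu}(s)$, so $0\le V_h^*\le H+1-h$. By the Bellman equation for this value \citep{shapley1953}, a minimax policy $\mu^*$ satisfies
\begin{equation}\label{eq:bellman}
\sum\nolimits_a\mu_h^*(a|s)\,(r_h+\Trans_hV_{h+1}^*)(s,a,b)\ge V_h^*(s)\qquad\text{for all }h,s,b.
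\end{equation}

\subsection{Problem setup}

At the start of episode $k$, our player fixes a policy $\mu^k$. The opponent, who may know the whole history, picks a policy $\nu^k$ and the initial state $s_1^k$. At each step the two actions are drawn independently from these policies. Our player observes the states, its own actions and the returns, and nothing else. Its regret is
\[
\Regret(K):=\sum\nolimits_{k=1}^K\bigl(V_1^*(s_1^k)-V_1^{\mu^k,\nu^k}(s_1^k)\bigr).
\]
We assume $A\ge2$, since otherwise the regret is at most $0$. For $p\in(0,1)$ put $\iota:=\log(HSAK/p)$. Then $\iota\ge\log A\ge\log2$ and $HKe^{-\iota}\le p/2$.

\section{The \vol{} algorithm}\label{sec:alg}

\begin{algorithm}[t]
\caption{\vol{} \citep{tian2021}, with the loss scaled to $[0,1]$}\label{alg:vol}
\begin{algorithmic}[1]
\State \textbf{Initialize:} $V_{H+1}\equiv0$; for $h\in[H]$, $V_h\equiv H$, $L_h\equiv0$, $N_h\equiv0$, and $\mu_h$ uniform
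\For{episode $k=1,\dots,K$ and step $h=1,\dots,H$}
\State At the current state $s$, play $a\sim\mu_h(\cdot|s)$; observe the return $r$ and the next state $s'$
\State $t=N_h(s)\gets N_h(s)+1$ and $y\gets r+V_{h+1}(s')$
\State $V_h(s)\gets(1-\alpha_t)V_h(s)+\alpha_t(y+\beta_t)$
\State $l(\cdot)\gets\ell\,\I(\cdot=a)/(\mu_h(a|s)+\eta_t)$, where $\ell=\max\{0,\,1-y/H\}$\label{line:loss}
\State $L_h(s,\cdot)\gets(1-\alpha_t)L_h(s,\cdot)+\alpha_t\,l(\cdot)$
\State Set $\mu_h(\cdot|s)\propto\exp\{-\eta_tL_h(s,\cdot)/\alpha_t\}$
\EndFor
\end{algorithmic}
\end{algorithm}

At each state, Algorithm~\ref{alg:vol} keeps a value estimate and runs exponential weights on estimated losses. Its hyperparameters are
\begin{equation}\label{eq:hyper}
\alpha_t=\frac{GH+1}{GH+t},\qquad
\beta_t=c\sqrt{\frac{GH^3A\iota}{t}},\qquad
\eta_t=\sqrt{\frac{GH\lambda}{At}},
\end{equation}
where $\lambda$ is a logarithmic factor. The main case is $\lambda=\iota$ and $c=16$.

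\begin{theorem}[Regret bounds]\label{thm:main}
Let $p\in(0,1)$, $G\ge1$, $\log A\le\lambda\le\iota$ and $c\ge16\sqrt{\iota/\lambda}$. Against any opponent, with probability at least $1-p$, Algorithm~\ref{alg:vol} with the hyperparameters \eqref{eq:hyper} satisfies
\begin{equation}\label{eq:main}
\Regret(K)\le7c\sqrt{GH^5SAK\iota}+2KH/G+3H^2S.
\end{equation}
For $\lambda=\iota$ and $c=16$ this is \eqref{eq:target}. For any of the allowed $\lambda$, take $c=16\sqrt{\iota/\lambda}$, and take $G=H^{-1}(K/SA)^{1/3}$ when $K\ge H^3SA$ and $G=K^{1/3}$ otherwise. Then \eqref{eq:main} gives
\[
\Regret(K)=\begin{cases}
\tO\bigl(H^2S^{1/3}A^{1/3}K^{2/3}+H^2S\bigr)&\text{if }K\ge H^3SA,\\
\tO\bigl(\sqrt{H^5SA}\,K^{2/3}+H^2S\bigr)&\text{otherwise.}
\end{cases}
\]
\end{theorem}

\paragraph{Relation to the published statement.}
There are two differences, both of scaling.
\begin{enumerate}
\item The published pseudocode has $\ell=H-y$ in line~\ref{line:loss}. The published proof, however, applies a bandit bound for losses in $[0,1]$ and multiplies the result by $H$. We write this normalization into the algorithm, as do \citet{jin2021}. For the pseudocode as printed, \eqref{eq:target} is false (Proposition~\ref{prop:verbatim}).
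\item The published $\eta_t$ has $\lambda=\log A$. Theorem~\ref{thm:main} covers this choice and gives the published $\tO$ rates, but with a logarithmic $c$. We do not claim that an absolute $c$ suffices for this $\lambda$. The published argument for that claim omits the deviation term of implicit exploration, which is proportional to $\iota/\eta_t$ \citep[see][proof of Theorem~1]{neu2015}.
\end{enumerate}
Both changes can be confined to line~\ref{line:loss}. Taking $\lambda=\iota$ produces the same policies as keeping the published $\eta_t$ and multiplying $\mu_h(a|s)$ in that line by $\sqrt{(\log A)/\iota}$. With this one line corrected, the published theorem therefore holds exactly as stated.

\paragraph{Intuition behind the proof.}
Suppose the estimates at step $h+1$ are optimistic. By \eqref{eq:bellman}, playing $\mu^*$ at state $s$ would give a target $y$ with mean at least $V_h^*(s)$. If our player gets less, its value estimate is pulled below $V_h^*(s)$. But then $\mu^*$ is outperforming the current policy, so exponential weights moves toward $\mu^*$. In the right units these two movements cancel to first order, and the bonus $\beta_t$ pays for the remainder.

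\paragraph{Comparison with earlier proofs.}
\begin{enumerate}
\item For optimism, \citet{tian2021} unroll the updates into weights, use estimates on these weights, and apply the weighted bandit bound. They add a martingale bound, a union bound over states and visit counts, and an induction on $h$. Lemmas~\ref{lem:step} and~\ref{lem:ucb} replace all of this, including the proof of the bandit bound.
\item To sum the regret, they regroup a double sum and control two more families of martingales. Lemma~\ref{lem:sum} holds on every sample path.
\item The proof of \citet{liu2026a} avoids the weights by restarting the bandits. It needs a bandit regret bound and a concentration bound in each epoch, a count of the epochs, and a martingale bound for each step $h$. None of these appears here.
\end{enumerate}

\section{Multi-player general-sum games}

As \citet[Section~5]{tian2021} note, a player with several opponents may regard them as one opponent whose action is their joint action. Its own returns then define a zero-sum MG. Theorem~\ref{thm:main} does not involve the sets $\cB_h$, so their corollary follows as well.

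\begin{corollary}[Regret bound in multi-player MGs]
In a general-sum MG with any number of players, a player who runs Algorithm~\ref{alg:vol} satisfies the bounds of Theorem~\ref{thm:main} against its own minimax value, with $A$ the number of its own actions.
\end{corollary}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Write $m:=GH\ge1$, so that $\alpha_t=\frac{m+1}{m+t}$ and $1-\alpha_t=\frac{t-1}{m+t}$. All value estimates are nonnegative, and hence $\ell\in[0,1]$.

\subsection{Upper confidence bound on the minimax value}

\paragraph{The potential.}
Fix $(h,s)$. Abbreviate $\mu_a:=\mu_h(a|s)$, $\mu_a^*:=\mu_h^*(a|s)$ and $\ell^*:=1-V_h^*(s)/H\in[0,1]$. After $t\ge1$ visits to $(h,s)$, let
\[
z=(\theta,d):=\frac{\eta_t}{\alpha_t}\Bigl(L_h(s,\cdot),\ \frac{V_h^*(s)-V_h(s)}{H}\Bigr),
\]
and let $z:=0$ before the first visit. In both cases $\mu_a\propto e^{-\theta_a}$. Define
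\[
\Psi(z):=d+\sum\nolimits_a\mu_a^*\theta_a+\log\sum\nolimits_ae^{-\theta_a}
\;=\;d+\sum\nolimits_a\mu_a^*\log\frac1{\mu_a}.
\]
The first expression shows that $\Psi$ is convex, and the second that $\Psi(z)\ge d$.

\paragraph{One visit.}
Consider the $t$th visit, at which action $a$ is played. Let $z$ and $z'$ be the vectors before and after it, and let $\E$ denote expectation given everything up to the arrival at $s$, including $\nu^k$. With $\eta:=\eta_t$ and $\mathbf e_a$ the $a$th unit vector, put
\[
x:=\frac{\eta\ell}{\mu_a+\eta}\in[0,1),\qquad
g:=\bigl(x\,\mathbf e_a,\ \eta(\ell-\ell^*)\bigr),\qquad
\rho:=\frac{t-1}{m+t-1}\sqrt{\frac{t-1}{t}}\in[0,1).
\]
For $t\ge2$ we have $\rho=(1-\alpha_t)\frac{\eta_t/\alpha_t}{\eta_{t-1}/\alpha_{t-1}}$, and for $t=1$ we have $\rho=1-\alpha_1=0$. So the updates read
\[
\theta'=\rho\theta+x\,\mathbf e_a,\qquad d'=\rho d+\eta\,(1-y/H-\ell^*)-\eta\beta_t/H.
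\]
Since $1-y/H\le\ell$, it follows that
\begin{equation}\label{eq:update}
\Psi(z')\le\Psi(\rho z+g)-\eta\beta_t/H.
\end{equation}
The first lemma treats the increment $g$ alone. It contains the cancellation described in Section~\ref{sec:alg}.

\begin{lemma}[One-step lemma]\label{lem:step}
If $V_{h+1}\ge V_{h+1}^*$ entrywise at the time of the visit, then $\E\,e^{\Psi(z+g)}\le e^{\Psi(z)+6A\eta^2}$.
\end{lemma}

\begin{proof}
By the definition of $\Psi$, we have $\Psi(z+g)-\Psi(z)=\xi-\eta\ell^*$, where
\[
\xi:=\eta\ell+\mu_a^*x+\log\bigl(1-\mu_a(1-e^{-x})\bigr).
\]
If $\eta>1/2$, then $\xi\le\eta+1\le6\eta^2$ and we are done. Otherwise $u_a:=\mu_a^*+2\eta\le2$, and
\[
\xi\overset{(i)}{\le}\eta\ell+\mu_a^*x-\mu_ax+\mu_ax^2\overset{(ii)}{\le}u_ax.
\]
Here $(i)$ uses $\log(1-v)\le-v$ and $1-e^{-x}\ge x-x^2$, and $(ii)$ uses $\eta\ell-\mu_ax=\eta x$ and $\mu_ax\le\eta$. Next, $e^{2x}\le\frac{1+x}{1-x}$ and Bernoulli's inequality give
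\[
e^{\xi}\le\Bigl(1+\frac{2x}{1-x}\Bigr)^{u_a/2}\le1+\frac{u_ax}{1-x}\le1+\frac{u_a\eta\ell}{\mu_a}.
\]
The hypothesis implies $\ell\le1-(r+V_{h+1}^*(s'))/H$, because the right side is nonnegative. Thus $\sum_a\mu_a^*\,\E[\ell\,|\,a]\le\ell^*$ by \eqref{eq:bellman}. Action $a$ is played with probability $\mu_a$, so
\[
\E\,e^\xi\le1+\eta\sum\nolimits_a(\mu_a^*+2\eta)\,\E[\ell\,|\,a]\le1+\eta\ell^*+2A\eta^2\le e^{\eta\ell^*+2A\eta^2}.\qedhere
\]
\end{proof}

\begin{lemma}[Upper confidence bound]\label{lem:ucb}
With probability at least $1-p/2$, we have $V_h(s)\ge V_h^*(s)$ for all $h$ and $s$ throughout the $K$ episodes.
\end{lemma}

\begin{proof}
Give the pair $(h,s)$ the weight $W:=e^{\Psi(z)}$ once it has been visited, and $W:=0$ before that. If $W<1$, then either $d<0$ or $V_h(s)$ still equals $H$. In both cases $V_h(s)\ge V_h^*(s)$.

We claim that under the hypothesis of Lemma~\ref{lem:step}, the weight $W'$ after the visit satisfies
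\begin{equation}\label{eq:drift}
\E\,W'\le W+e^{-\iota}.
\end{equation}
We have $A\eta^2\le m\iota/t$ and $1-\rho\le\frac{m}{m+t-1}+\frac1t\le2m/t$. Hence the bonus satisfies
\[
\eta\beta_t/H=cm\sqrt{\lambda\iota}/t\ge16m\iota/t\ge6A\eta^2+5(1-\rho)\iota.
\]
Insert this in \eqref{eq:update}, and apply the convexity of $\Psi$ to $\rho z+g=\rho(z+g)+(1-\rho)g$:
\[
\Psi(z')\le\rho\,\bigl[\Psi(z+g)-6A\eta^2\bigr]+(1-\rho)\,\bigl[\Psi(g)-6A\eta^2-5\iota\bigr].
\]
The second bracket is at most $-\iota$, since $\Psi(g)\le\eta+1+\log A\le\eta^2+2+\iota$ and $2\le3\iota$. Convexity of the exponential and Lemma~\ref{lem:step} now give $\E\,W'\le\rho\,e^{\Psi(z)}+e^{-\iota}$. This proves \eqref{eq:drift}, because $\rho\le1$, and $\rho=0$ at the first visit.

Let $\Phi$ be the sum of the weights of all pairs $(h,s)$. It starts at $0$. Stop the run as soon as $\Phi\ge1$, or else after all $HK$ steps. Before the stop every estimate is optimistic, so \eqref{eq:drift} applies to each step taken. A step changes only one weight. The stopped value of $\Phi$ therefore has mean at most $HKe^{-\iota}\le p/2$. By Markov's inequality, $\Phi$ stays below $1$ throughout with probability at least $1-p/2$.
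\end{proof}

\subsection{Regret bounds}

Let $V_h^k$ be the estimate at the start of episode $k$. Let $s_h^k$ and $r_h^k$ be the state and the return at step $h$ of that episode, and let $R:=\sum_{k,h}r_h^k\le KH$ be the total return.

\begin{lemma}[Estimates and returns]\label{lem:sum}
On every sample path,
\[
\sum\nolimits_{k=1}^KV_1^k(s_1^k)\le e^{1/G}\bigl(R+H^2S+2c\sqrt{GH^5SAK\iota}\bigr).
\]
\end{lemma}

\begin{proof}
Suppose $(h,s)$ is visited $n$ times, with targets $y_1,\dots,y_n$ and successive estimates $v_0=H,v_1,\dots,v_n$. Multiplying the value update by $m+t$ gives
\[
mv_t+\bigl(tv_t-(t-1)v_{t-1}\bigr)=(m+1)(y_t+\beta_t).
\]
Summed over $t$, the differences on the left telescope to $nv_n\ge0$. Hence
\[
\sum\nolimits_{t=1}^nv_{t-1}\le H+\sum\nolimits_{t=1}^nv_t\le H+\bigl(1+\tfrac1m\bigr)\sum\nolimits_{t=1}^n(y_t+\beta_t).
\]
Now sum over $s\in\cS_h$ and write $U_h:=\sum_kV_h^k(s_h^k)$. The target in episode $k$ is $r_h^k+V_{h+1}^k(s_{h+1}^k)$. The bonuses at one state total at most $2\beta_1\sqrt n$, so by Cauchy--Schwarz those at step $h$ total at most $2\beta_1\sqrt{SK}$. Therefore
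\[
U_h\le\bigl(1+\tfrac1m\bigr)\Bigl(U_{h+1}+\sum\nolimits_kr_h^k+HS+2\beta_1\sqrt{SK}\Bigr).
\]
The lemma follows, since $U_{H+1}=0$ and $(1+1/m)^H\le e^{1/G}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The Azuma--Hoeffding inequality states that a sum of $K$ adapted variables in $[0,H]$ exceeds the sum of their conditional means by more than $u>0$ with probability at most $\exp(-2u^2/(KH^2))$. The return of episode $k$ has conditional mean $V_1^{\mu^k,\nu^k}(s_1^k)$. So with probability at least $1-e^{-2\iota}\ge1-p/2$,
\[
R\le\sum\nolimits_kV_1^{\mu^k,\nu^k}(s_1^k)+H\sqrt{K\iota}.
\]
Suppose that this event and the event of Lemma~\ref{lem:ucb} both occur. Then Lemma~\ref{lem:sum} and $e^{1/G}\le1+2/G\le3$ give
\begin{align*}
\Regret(K)&\le\sum\nolimits_kV_1^k(s_1^k)-R+H\sqrt{K\iota}\\
&\le2KH/G+3H^2S+6c\sqrt{GH^5SAK\iota}+H\sqrt{K\iota}.
\end{align*}
This implies \eqref{eq:main}. Each of the two choices of $G$ is at least $1$ in its range, and substituting them gives the stated rates.
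\end{proof}

\section{Conclusion and Future Work}

The regret bound of \citet{tian2021} follows from the drift inequality \eqref{eq:drift} and a telescoping sum. We mention two questions that the argument leaves open.

\textbf{An efficient $\tO(\sqrt K)$ algorithm.}
The rate of \citet{liu2026b} is not yet known to be attainable efficiently. In our proof the term $KH/G$ comes only from the factor $e^{1/G}$ in Lemma~\ref{lem:sum}, which reflects how far the estimates lag behind the returns. A potential that also credits the surplus $V_h-V_h^*$ might offset this lag.

\textbf{A step size free of the confidence level.}
With $\lambda=\log A$, the step size $\eta_t$ does not depend on $p$, and our bound pays a factor $\sqrt{\iota/\log A}$ in its first term. We do not know whether this factor is necessary.

\appendix

\section{The loss estimate must be rescaled}\label{app:verbatim}

This appendix is independent of the proof of Theorem~\ref{thm:main}. By the \emph{verbatim algorithm} we mean Algorithm~\ref{alg:vol} with $\ell=H-y$ and $\lambda=\log A$. Take $S=1$, $A=2$ and $K=2H^6$. The tuned parameter is then $G=H$, and \eqref{eq:target} is $\cO(H^6\sqrt\iota)$. The next result contradicts this bound for any fixed $p<q$.

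\begin{proposition}\label{prop:verbatim}
There is an absolute constant $q>0$ with the following property. For fixed $c>0$ and $p\in(0,1)$ and all large $H$, there are a game with the above parameters and an opponent for which the verbatim algorithm has $\Regret(K)\ge qH^7$ with probability at least $q$.
\end{proposition}

\begin{proof}
Let every step be matching pennies: $a,b\in\{1,2\}$ and $r_h=\I(a=b)$. The opponent plays our player's less likely action, which it can compute from the history. Then
\[
\Regret(K)=\sum\nolimits_{k,h}\bigl|\mu_h^k(1)-\tfrac12\bigr|\in[0,H^7].
\]
Every state is visited in every episode, so $t=k$. For $K/4\le k\le K$ and large $H$,
\[
\alpha_k\ge\tfrac13H^{-4},\qquad\beta_k\le\tfrac12,\qquad\eta_k=\Theta(H^{-2}),\qquad1-\rho=\cO(H^{-4}),
\]
with $\rho$ as in Section~\ref{sec:proof}. All implied constants in this proof are absolute.

\emph{The losses are of order $H$.}
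All estimates are at most $H+H(1+\beta_1)\le H^4$ at all times. A block of $H^5$ episodes multiplies the contribution of an old estimate by at most $e^{-H/3}$, which brings it below $1/2$. Induction on $j$ therefore gives $V_{H+1-j}^k\le2j$ for $0\le j\le H/4$ and $k\ge\lceil K/4\rceil+jH^5$. So in each of the last $\lfloor H/4\rfloor$ steps of each episode $k>K/2$, we have $\ell\in[H/2,H]$. The losses that the two actions would receive differ by at most $1$.

\emph{The policy does not stay near uniform.}
Fix one of these steps, and let $w=\log(\mu_1/\mu_2)$. In one episode it changes to
\[
w'=\rho w-\frac{\eta\ell}{\mu_1+\eta}\quad\text{if }a=1,\qquad\qquad
w'=\rho w+\frac{\eta\ell}{\mu_2+\eta}\quad\text{if }a=2.
\]
If $|w|\le3$, then $|w'-w|=\Theta(H^{-1})$ and $|\E[w'-w]|=\cO(1-\rho+\eta+\eta^2H)=\cO(H^{-2})$. If $|w|>3$, then $|w'|\ge2$, because only the likelier action pushes $\rho w$ toward $0$, and it does so by $\cO(H^{-1})$.

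Fix a smooth function $f$ that equals $w^2$ on $[-1,1]$ and vanishes outside $(-2,2)$. By Taylor's theorem there are absolute constants $\eps,C>0$ such that $\E[f(w')-f(w)]$ is at least $\eps H^{-2}$ when $|w|\le\eps$, and at least $-CH^{-2}$ always. Let $N$ be the expected number of the $H^6$ episodes $k>K/2$ in which $|w|>\eps$. Since $f$ is bounded, summing over these episodes gives
\[
\eps(H^6-N)-CN\le\cO(H^2),
\]
so $N=\Omega(H^6)$. Each episode counted by $N$ contributes $\Omega(1)$ to the regret at this step. Summing over the $\lfloor H/4\rfloor$ steps shows that the expected regret is at least $2qH^7$ for an absolute $q>0$. As the regret never exceeds $H^7$, it is at least $qH^7$ with probability at least $q$.
\end{proof}

\end{document}
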